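\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof}.}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\vskip-10mm
Quenched functional central limit theorems under general traffic
for large networks with shortest-of-$L$ routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\em Abstract\/}. A network of $N$ exponential servers receives customers who
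inspect $L\ge2$ random queues and join the shortest. We condition on the order in
which arrivals and service attempts occur, and center the empirical tails by a
mean-field recursion driven by this order. The order is arbitrary, provided
arrivals keep a fixed positive share of every block of events, up to a deficit
$O(N)$. The load may thus vary, approach $1$ at any speed, or exceed $1$. The
initial state is deterministic and well balanced, for instance empty. For fixed
$L$ and up to $\exp(N^{1/9})$ events, we prove that the mean square error is
$O(1/N)$, uniformly in time and in the traffic, and that the fluctuations satisfy a
functional central limit theorem. We deduce a heavy traffic theorem for any
exogenous arrival process whose netput has a continuous scaling limit: starting
from equal queues of length $k_N\to\infty$, with $L^{k_N}=O(N)$, the centered mean
queue length converges to a soft reflection of the netput. Such networks in series
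yield a periodically perturbed O'Connell--Yor system.
\end{quote}

\section{Introduction}

\subsection{The queuing model}

Fix $L\ge2$, let $N\ge 2L$, and set $h=1/N$. Each of $N$ servers has its own
unlimited waiting room. An arriving customer draws $L$ distinct queues uniformly
and stays in a shortest one, with uniform tie-breaking. Services are exponential
of rate $\beta$. We generate them by a Poisson process of {\em attempts\/} of rate
$N\beta$. An attempt draws one queue uniformly and removes a customer from it, and
is wasted if this queue is empty. In the classical model the arrivals are Poisson
of rate $N\alpha$. Here they are general.

We list the events in order and record their types in the {\em traffic word\/}
$\omega=(\omega_n)_{0\le n<T}$, where $\omega_n=1$ for an arrival and $\omega_n=-1$
for an attempt. The word is deterministic. All the randomness lies in the draws,
which are independent from one event to the next. If the times of the arrivals and
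attempts are random and independent of the draws, this amounts to conditioning on
them, whence the term {\em quenched}. A word without attempts describes the
$L$-choice allocation of $T$ balls into $N$ bins.

Let $X_i(n)$ be the length of queue $i$ after $n$ events, and let $\FF_n$ be
generated by the draws of these events. For $k\ge0$ we consider the tails and the
summed tails
\[
R_n(k)=\frac1N\sum_{i=1}^N\One_{X_i(n)\ge k}\,,\qquad
S_n(k)=\sum_{j>k}R_n(j)=\frac1N\sum_{i=1}^N\,(X_i(n)-k)^+ .
\]
In particular $S_n(0)$ is the mean queue length.

\subsection{Laws of large numbers}

For Poisson arrivals, Vvedenskaya et al.~\cite{VDK} and Mitzenmacher~\cite{Mitz}
showed that on bounded time intervals the tails converge to the solution of
\begin{equation}\label{ode}
\dot u_t(k)=\alpha\bigl(u_t(k-1)^L-u_t(k)^L\bigr)-\beta\bigl(u_t(k)-u_t(k+1)\bigr),
\qquad k\ge1,
\end{equation}
and Graham~\cite{G00} proved chaoticity on path space. For a fixed load
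$\rho=\alpha/\beta<1$, Luczak and McDiarmid~\cite{LM} bounded the error uniformly
in time. For $L=2$ and in equilibrium, Ying~\cite{Ying} reached the loads
$1-\rho\asymp N^{-\gamma}$ with $\gamma<1/5$. Eschenfeldt and Gamarnik~\cite{EG}
described the dynamics of the short queues when $1-\rho$ vanishes no faster than
$N^{-1/2}$. For balls and bins over long horizons, bounds on the maximal load are
known, see \cite{BCSV,PTW}, and \cite{BFKN} for random deletions.

No deterministic approximation can serve for all loads and long times. As long as
no attempt is wasted, the mean queue length follows a random walk with variance
$(\alpha+\beta)t/N$ at time $t$. For $\rho=1-1/N$, Kalimulina~\cite{Kal} recently
proved that the recentered empirical measure indeed has a random limit, governed
on the time scale $N$ by a nonlinear diffusion.

We get around this obstruction by feeding the actual word into the equation.
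Let $u_0=R_0$, $u_n(0)=1$, and for $k\ge1$
\begin{equation}\label{rec}
u_{n+1}(k)=u_n(k)+
\begin{cases}
h\bigl(u_n(k-1)^L-u_n(k)^L\bigr) & \text{if }\omega_n=1,\\
-h\bigl(u_n(k)-u_n(k+1)\bigr) & \text{if }\omega_n=-1.
\end{cases}
\end{equation}
The right-hand side is nondecreasing in each value of $u_n$, and $u_n$ remains the
tail sequence of a finitely supported law $p_n$. We use throughout the notation
\[
p_n(k)=u_n(k)-u_n(k+1),\quad y_n=1-u_n,\quad Y_n=1-R_n,\quad
s_n(k)=\sum_{j>k}u_n(j),\quad m_n=s_n(0).
\]

\subsection{Central limit theorems}

Graham proved two functional central limit theorems (CLTs) around (\ref{ode}) with
Ornstein--Uhlenbeck limits. One holds out of equilibrium, for any $\alpha$ and
$\beta$, on bounded time intervals \cite{G03}; see also Luczak and
Norris~\cite{LN}. The other holds in equilibrium for a fixed $\rho<1$ \cite{G05}.
Long times are controlled there through the spectral theory of the linearized
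equation, and it is pointed out in \cite{G03} that this tool is of little use once
the coefficients depend on time.

We study the quenched fluctuations
\begin{equation}\label{flu}
Z_n=\sqrt N\,(S_n-s_n)\,,\qquad\text{so that}\quad
\sqrt N\,\bigl(R_n(k)-u_n(k)\bigr)=Z_n(k-1)-Z_n(k).
\end{equation}
We assume that the initial state is deterministic and well balanced, and that
arrivals never become too scarce. Our main result, Theorem~\ref{main}, states that
for up to $\exp(N^{1/9})$ events the variables $Z_n(k)$ are bounded in $L^2$ and
jointly approximately Gaussian. No stationarity, Markov structure or upper bound
is required of the traffic. Thus a single theorem covers the stable,
Halfin--Whitt, critical and overloaded regimes, and any succession of them.
The large or non-Gaussian fluctuations in these regimes all come from the word,
through (\ref{rec}).

Questions on the network then reduce to questions on a deterministic recursion.
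In this way Theorem~\ref{heavy} obtains, for general arrival processes and from
equal queues, the heavy traffic limit found in \cite{Kal} for Poisson arrivals.
Since the input may be the output of another network, it applies to networks in
series. We do not treat feedback, invariant laws, or the general initial data
allowed in \cite{G03,Kal}.

Conditioning on a common noise is a classical device for mean-field systems on
bounded time intervals, see Kurtz and Xiong~\cite{KX}. The difficulty here is the
horizon. The linearized flow has no uniform rate of contraction, since an excess
of customers disappears only through the empty queues, and there may be far less
than one of these on average. Three facts take the place of a spectral gap.
The recursion keeps $u_n$ steep. Steepness bounds the {\em total\/} noise met by
the backward Markov chain which represents the linearized flow. Finally, the rare
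short queues can be controlled in relative terms.

Section~\ref{Sres} develops the linear theory and states the results.
Section~\ref{Sproof} proves the CLT, and Section~\ref{Sheavy} the heavy traffic
theorem.

\section{The quenched functional central limit theorem}\label{Sres}

A tail sequence $v$ is called {\em $\kappa$-steep\/} if
$v(k)-v(k+1)\ge\kappa\,v(k)(1-v(k))$ for all $k$.
We fix $a,\kappa_0\in(0,1]$ and $b\ge0$ and consider the following assumptions.
\begin{itemize}
\item[(A1)] Every block of consecutive events, made of $n_+$ arrivals and $n_-$
attempts, satisfies $n_+\ge a\,n_- -bN$.
\item[(A2)] The initial state is deterministic and $R_0$ is $\kappa_0$-steep.
\end{itemize}
The letters $c$ and $C$ denote positive constants which depend only on
$L,a,b,\kappa_0$ and may change from line to line.

Assumption (A2) holds with $\kappa_0=1$ if all queues have the same length.
For Poisson arrivals of rate $N\alpha>0$, a Chernoff bound shows that (A1) holds
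with $a=\alpha/(2\alpha+2\beta)$ and $b=1$, except with probability at most
$T^2e^{-cN}$. It remains true if any further arrivals are inserted.

\begin{thm}\label{steep}
Under (A1) and (A2) there is $\kappa>0$, depending only on $L,a,b,\kappa_0$,
such that all the $u_n$ are $\kappa$-steep.
\end{thm}

The comparison of fronts by their steepness goes back to Kolmogorov, Petrovskii
and Piskunov~\cite{KPP}. In our case attempts flatten the profile and arrivals
steepen it, and we keep a balance of the two effects.

\medskip
\begin{proof}
Let $f(x)=x-x^L$ and $g(x)=x^{L-2}f(x)^2=x^L(1-x^{L-1})^2$. For $0\le\gamma\le b$
let $q=\lambda f-\gamma\lambda^2g$ and $\psi_\gamma(x)=x-q(x)$. If $\lambda>0$ is
small enough, then on $[0,1]$
\[
\lambda f/2\le q\le\lambda f,\qquad |q'|\le1/2,\qquad 0\le -q''(x)\le C\lambda x^{L-2}.
\]
Hence $\psi=\psi_\gamma$ is an increasing convex bijection of $[0,1]$, with
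$x/2\le\psi(x)\le x$ and $q(x)\le2q(\psi(x))$. Moreover $\psi_\gamma$ is
nondecreasing in $\gamma$, and $g(x')\ge2^{-L}g(x)$ for $x/2\le x'\le x$.

Assume that $u_n(k+1)\le\psi(u_n(k))$ for all $k$. Set $\hat x=u_{n+1}(k)$ and
$\check x=u_{n+1}(k+1)$. We look for $\gamma'\in[0,b]$ such that
$\check x\le\psi_{\gamma'}(\hat x)$, which is trivial for $k=0$. For $k\ge1$,
these two numbers are functions of three consecutive values $x_0\ge x_1\ge x_2$
of $u_n$. For fixed $x_1$, $\hat x$ is an increasing function of $x_0$ alone and
$\check x$ an increasing function of $x_2$ alone. It is therefore enough to treat
the case $x_1=\psi(x_0)$, $x_2=\psi(x_1)$.

For an attempt, $\hat x=(1-h)x_0+hx_1$ and $\check x=(1-h)\psi(x_0)+h\psi(x_1)$,
so that
\[
\check x-\psi(\hat x)\le Ch\lambda\,x_0^{L-2}q(x_0)^2\le Ch\lambda^3g(\hat x).
\]
Thus any $\gamma'\ge\gamma+C\lambda h$ is suitable. For an arrival, the convexity
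of $\psi$ gives
\[
\psi(\hat x)-\check x\ge h\bigl\{\psi'(x_1)(x_0^L-x_1^L)-(x_1^L-x_2^L)\bigr\}.
\]
We have $x_0^L-x_1^L\ge Lx_1^{L-1}(x_0-x_1)$, as well as
\[
\psi'(x_1)(x_0-x_1)\ge x_1-x_2-C\lambda q(x_1)^2,\qquad
Lx_1^{L-1}(x_1-x_2)-(x_1^L-x_2^L)\ge x_1^{L-2}q(x_1)^2 .
\]
Since $x_1\le\hat x\le x_0\le 2x_1$, for small $\lambda$ we obtain
$\psi(\hat x)-\check x\ge h\lambda^2g(x_1)/8\ge c_0h\lambda^2g(\hat x)$ with
$c_0=2^{-L-3}$. Thus any $\gamma'\ge\gamma-c_0h$ is suitable.

Let $\gamma_0=0$, and let $\gamma_{n+1}$ equal $\gamma_n+c_0ah$ for an attempt and
$(\gamma_n-c_0h)^+$ for an arrival. Then $\gamma_n$ is the maximum of
$c_0h(an_--n_+)$ over the blocks ending at $n$, so $\gamma_n\le b$ by (A1).
Take $\lambda$ so small that also $C\lambda\le c_0a$ and
$(L-1)\lambda\le\kappa_0$. Since $x(1-x)\le f(x)\le(L-1)x(1-x)$, induction gives
$u_n(k+1)\le\psi_{\gamma_n}(u_n(k))$, and the result holds with $\kappa=\lambda/2$.
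\end{proof}

We record three consequences, valid for all $n$ and $k\ge0$:
\begin{gather}
p_n(k)\ge c\,\max\bigl\{u_n(k)y_n(k),\ u_n(k+1)y_n(k+1)\bigr\},\label{st1}\\
y_n(k+1)u_n(k)\ge(1+\kappa)\,y_n(k)u_n(k+1),\label{st2}\\
u_n(k)\le Ce^{-c(k-m_n)},\qquad y_n(k)\le Ce^{-c(m_n-k)}.\label{st3}
\end{gather}
The first holds because $x(1-x)$ is $1$-Lipschitz, and the second because
$y_n(k+1)u_n(k)-y_n(k)u_n(k+1)=p_n(k)$. By (\ref{st2}) the law $p_n$ has geometric
tails around its median, which is therefore within $C$ of the mean $m_n$.
This gives (\ref{st3}).

Summing (\ref{rec}) yields $s_{n+1}=s_n+h\,\omega_n\pi_n$, where
$\pi_n(k)=u_n(k)^L$ for an arrival and $\pi_n(k)=u_n(k+1)$ for an attempt.
The linearization of this equation is the Markov kernel
\[
\KK_nf(k)=f(k)+
\begin{cases}
hLu_n(k)^{L-1}\bigl(f(k-1)-f(k)\bigr)\One_{k\ge1} & \text{if }\omega_n=1,\\
h\bigl(f(k+1)-f(k)\bigr) & \text{if }\omega_n=-1.
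\end{cases}
\]
Let $\zeta_n(k)$ be the value at $\pi_n(k)$ of a standard Brownian bridge, the
bridges being independent for different $n$. The covariance of $\zeta_n$ is
$\Gamma_n(j,j')=\pi_n(j\vee j')(1-\pi_n(j\wedge j'))$. The
{\em quenched Ornstein--Uhlenbeck process\/} is defined by
\begin{equation}\label{ou}
G_0=0,\qquad G_{n+1}=\KK_nG_n+\sqrt h\,\zeta_n .
\end{equation}

Given $t\le T$ and $k\ge0$, the {\em backward chain\/} $W_t=k,W_{t-1},\dots,W_0$
goes from $W_{n+1}$ to $W_n$ according to $\KK_n$. We denote by $\nu_n$ the law of
$W_{n+1}$ for $n<t$, set $\nu_n=0$ for $n\ge t$, and write
$\nu\cdot f=\sum_j\nu(j)f(j)$. Then $G_t(k)=\sqrt h\sum_n\nu_n\cdot\zeta_n$.

\begin{thm}\label{var}
Under (A1) and (A2), $\EE\,G_t(k)^2\le C$ for all $t\le T$ and $k\ge0$, whatever
the length $T$.
\end{thm}

The proof is an energy estimate along the backward chain, in the spirit of the
adjoint method of Evans~\cite{Evans}.

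\medskip
\begin{proof}
By (\ref{st2}) the ratio $y_n/u_n$ grows by a factor at least $1+\kappa$ from one
level to the next. So does $(1-\pi_n)/\pi_n$, because $x\mapsto(1+x)^L-1$ is
convex and vanishes at $0$. It follows that
$\Gamma_n(j,j')^2\le(1+\kappa)^{-|j-j'|}\,\Gamma_n(j,j)\Gamma_n(j',j')$, and hence
\begin{equation}\label{diag}
\EE\,G_t(k)^2\le Ch\sum_{n<t}\sum_j\nu_n(j)^2\,\Gamma_n(j,j).
\end{equation}
Let $g_n(x)=\PP(W_n\le x)$ and $\mathcal E_n=\sum_xp_n(x)g_n(x)^2\in[0,1]$.

For an arrival, $g_n(x)=g_{n+1}(x)+r_x\nu_n(x+1)$ with $r_x=hLu_n(x+1)^{L-1}$.
The law $p_{n+1}$ is obtained by moving to $x+1$ a fraction
$r'_x=h\sum_{i<L}u_n(x)^iu_n(x+1)^{L-1-i}$ of $p_n(x)$, and $r_x\le r'_x\le1/2$.
Thus
\begin{align*}
\mathcal E_{n+1}
&=\sum_xp_n(x)\Bigl\{\bigl(g_{n+1}(x)+r'_x\nu_n(x+1)\bigr)^2+r'_x(1-r'_x)\nu_n(x+1)^2\Bigr\}\\
&\ge\mathcal E_n+\frac12\sum_xp_n(x)\,r_x\,\nu_n(x+1)^2 .
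\end{align*}
For an attempt, $g_n(x)=(1-h)g_{n+1}(x)+hg_{n+1}(x-1)$, and a fraction $h$ of
$p_n(x)$ moves to $(x-1)^+$. Thus
\[
\mathcal E_{n+1}\ge\sum_xp_n(x)\bigl\{(1-h)g_{n+1}(x)^2+hg_{n+1}(x-1)^2\bigr\}
=\mathcal E_n+h(1-h)\sum_xp_n(x)\nu_n(x)^2 .
\]
In both cases (\ref{st1}) gives
$\mathcal E_{n+1}-\mathcal E_n\ge ch\sum_j\nu_n(j)^2\Gamma_n(j,j)$.
We sum over $n$ and use (\ref{diag}).
\end{proof}

We can now state the main result. In part (b) the times may be arbitrarily far
apart.

\begin{thm}\label{main}
There are $C$ and $N_0$, depending only on $L,a,b,\kappa_0$, with the following
property. Let $N\ge N_0$, $N\le T\le\exp(N^{1/9})$ and $\ell=\log T$, and let
(A1) and (A2) hold. Let $Z$ be given by (\ref{flu}) and $G$ by (\ref{ou}).

\noindent(a) For all $n\le T$ and $k\ge0$ we have $\EE\,Z_n(k)^2\le C$ and
$|\EE\,Z_n(k)|\le C\ell^4/\sqrt N$. Moreover
\[
\PP\Bigl(\,\max_{n\le T}\,\sup_{k\ge0}|Z_n(k)|>C\ell\Bigr)\le T^{-10}.
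\]
(b) Consider finitely many $n_i\le T$, $k_i\ge0$ and $\lambda_i\in\RR$ with
$\sum|\lambda_i|\le1$, and a $C^3$ function $\phi$ with
$|\phi'|,|\phi''|,|\phi'''|\le1$. Then
\[
\Bigl|\,\EE\,\phi\Bigl(\sum_i\lambda_iZ_{n_i}(k_i)\Bigr)
-\EE\,\phi\Bigl(\sum_i\lambda_iG_{n_i}(k_i)\Bigr)\Bigr|\le\frac{C\ell^4}{\sqrt N}\,.
\]
(c) Consider for each $N$ such a network, with the same $L,a,b,\kappa_0$, and
any integers $n_N,k_N\ge0$. The processes
\[
t\longmapsto\Bigl(Z_{(n_N+\lfloor Nt\rfloor)\wedge T}\bigl((k_N+k)^+\bigr)\Bigr)_{k\in\ZZ}
\]
and their analogues for $G$ are tight in $\DD(\RR_+,\RR^\ZZ)$, where $\RR^\ZZ$ has
the product topology. The two sequences converge in law along the same
subsequences and to the same limits, which are continuous centered Gaussian
processes.
\end{thm}

The scale $\sqrt N$ cannot be improved. For $N$ arrivals in an empty network,
$\EE\,G_N(1)^2\ge h\sum_n\nu_n(1)^2\Gamma_n(1,1)\ge c$, because
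$\nu_n(1)\ge(1-hL)^N$ and $(1-hL)^n\le y_n(1)\le(1-h)^n$.

Assumption (A1) cannot be dropped. Let all queues start at length $N$ and receive
$T=N^2$ attempts in total. Group them in pairs, and condition on the number of
attempts received by each pair. The pairs are then independent. With probability
at least $1/2$ a given pair receives $2N+O(\sqrt N)$ attempts, which are split
binomially, and the number of customers left in it then has variance at least
$cN$. Hence $Z_T(0)$ has variance at least $cN$.

We now return to continuous time, with $\beta=1$, and consider heavy traffic.
For $r>0$ let
\[
U_r(k)=\exp\bigl(-rL^k/(L-1)\bigr),\qquad k\in\ZZ .
\]
The mean of the law on $\ZZ$ with tails $U_r$ is continuous and decreasing in $r$,
and drops by $1$ when $r$ is multiplied by $L$. Let $\varphi(x)$ be the value of
$r$ for which this mean equals $x$. Then $\varphi$ is continuous and decreasing,
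and $L^x\varphi(x)$ has period $1$. These profiles were conjectured in \cite{EG},
and $\varphi$ is the function which appears in the drift in \cite{Kal}.

\begin{thm}\label{heavy}
Let all queues start at length $k_N$, where $k_N\to\infty$ and
$\theta_N=L^{k_N}=O(N)$. Let $A^N$ and $D^N$ count the arrivals and the attempts,
the pair $(A^N,D^N)$ being independent of the draws. Assume that the netput
\[
H^N_t=N^{-1}\bigl(A^N(\theta_Nt)-D^N(\theta_Nt)\bigr)
\]
converges in law in $\DD(\RR_+,\RR)$ to a continuous process $H$. Let $x^N_t+k_N$
be the mean queue length and $R^N_t$ the tail sequence at time $\theta_Nt$. Then
$(H^N,x^N)$ converges in law to $(H,x)$, where $x$ is the unique solution of
\begin{equation}\label{soft}
x_t=H_t+\int_0^t\varphi(x_s)\,ds .
\end{equation}
Moreover $R^N_t(k_N+k)-U_{\varphi(x^N_t)}(k)$ tends to $0$ in probability,
uniformly in $k\ge-k_N$ and in $t$ in compact subsets of $(0,\infty)$.
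\end{thm}

Equation (\ref{soft}) plays for this network the role of the Skorokhod reflection
for a single queue. For $\theta_N\asymp N$, the process $H$ need not be Markov,
Gaussian, or a semimartingale. For $\theta_N=o(N)$, which includes the
Halfin--Whitt scale, Poisson arrivals of rate
$N(1-\gamma(t/\theta_N)/\theta_N)$ with bounded $\gamma$ give the deterministic
netput $H_t=-\int_0^t\gamma(s)\,ds$.

\begin{cor}\label{tandem}
Let $N=L^{k_N}\to\infty$. Put $d$ networks in series, with independent attempts
and draws and all queues starting at length $k_N$. Feed the first by an
independent Poisson process of rate $N-\gamma$, for a fixed $\gamma\in\RR$. Then
their mean queue lengths at time $Nt$, minus $k_N$, converge jointly in law as
processes to the solution of
\[
x^j_t=B^{j-1}_t-B^j_t+\int_0^t\bigl(\varphi(x^j_s)-\varphi(x^{j-1}_s)\bigr)\,ds,
\qquad1\le j\le d .
\]
Here $B^0,\dots,B^d$ are independent standard Brownian motions and
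$\varphi(x^0_s)$ stands for $\gamma$.
\end{cor}

With $e^{-x}$ in place of $\varphi(x)$, these are the equations of the generalized
Brownian queues in series of O'Connell and Yor~\cite{OY}, which describe their
directed polymer.

\section{The proof}\label{Sproof}

We work under the assumptions of Theorem~\ref{main}, and set $\eps=T^{-20}$,
$z_n=R_n-u_n$ and $\sigma_n=S_n-s_n$. When dealing with event $n$, we write
$j^*=j$ if it is an arrival and $j^*=j+1$ if it is an attempt. We set
$y^*_n(j)=y_n(j^*)$, and likewise for $Y_n$ and $z_n$. Let
$(x)_L=x(x-1)\cdots(x-L+1)$ and
\[
\Pi_n(j)=(NR_n(j))_L/(N)_L\quad\text{for an arrival},\qquad
\Pi_n(j)=R_n(j+1)\quad\text{for an attempt}.
\]

\begin{lem}\label{dyn}
We have
\begin{equation}\label{dec}
\sigma_{n+1}=\sigma_n+h\,\omega_n(\Pi_n-\pi_n)+h\xi_n=\KK_n\sigma_n+hQ_n+h\xi_n .
\end{equation}
Here $|\xi_n|\le1$, and given $\FF_n$ the sequence $\xi_n$ is centered with
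covariance $\Gamma^N_n(j,j')=\Pi_n(j\vee j')(1-\Pi_n(j\wedge j'))$.
For an attempt $Q_n=0$, and for an arrival
\[
Q_n=\Pi_n-\pi_n-Lu_n^{L-1}z_n,\qquad |Q_n|\le C(z_n^2+hY_n).
\]
In both cases $1-\Pi_n\le LY_n^*$.
\end{lem}

\begin{proof}
The variable $N\omega_n(S_{n+1}(j)-S_n(j))$ is the indicator that the selected
queue has length at least $j^*$. These events decrease with $j$ and have
conditional probabilities $\Pi_n(j)$. This gives the first equality and the
covariance, and the second equality follows from
$z_n(j)=\sigma_n(j-1)-\sigma_n(j)$. As in \cite[Lemma~3.2]{G03},
\[
\frac{(Nx)_L}{(N)_L}=\prod_{i<L}\Bigl(x-\frac{(1-x)\,i}{N-i}\Bigr)=x^L+O\bigl(h(1-x)\bigr),
\qquad 0\le x\le1,
\]
and Taylor's formula bounds $Q_n$. The last assertion is a union bound.
\end{proof}

Steepness will be used through a strict Jensen inequality. If $y_n(j)\le1/2$ and
$j^*\ge1$, then (\ref{st1}) gives $y_n(j^*)-y_n(j^*-1)\ge c\,y_n(j^*)$. The row
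$j$ of $\KK_n$ is then carried by $\{j^*-1,j^*\}$, and one of its two masses lies
in $[ch,1/2]$. Hence for a concave function $\chi$ which is smooth on $(0,1]$,
\begin{equation}\label{jensen}
\chi\bigl(\KK_ny_n(j)\bigr)-\KK_n\chi(y_n)(j)\ \ge\
ch\,y_n^*(j)^2\inf_{(0,\,y_n^*(j)]}|\chi''|\qquad\text{if }y_n(j)\le1/2 .
\end{equation}
The right-hand side is read as $0$ if $y_n^*(j)=0$. When
$\chi''(y)=-1/(y+\eps)$, it is at least $ch(y_n^*(j)-\eps)$.

For a constant $B\ge1$, let $\bar\nu_n$ be the restriction of $\nu_n$ to the levels
$j\le m_n+B\ell$.

\begin{lem}\label{occ}
For any $t$ and $k$ we have $h\sum_n\bar\nu_n\cdot y_n^*\le CB\ell$.
\end{lem}

\begin{proof}
The convexity of $x^L$ gives $y_{n+1}\le\KK_ny_n$ at the levels $j\ge1$, and this
is trivial at $0$. The function $\chi(y)=-\int_0^y\log(1+x/\eps)\,dx$ is decreasing
and concave, and $|\chi|\le C\ell$ on $[0,1]$. By (\ref{jensen}),
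\[
C\ell\ \ge\ \chi(y_t(k))-\EE\,\chi(y_0(W_0))\ \ge\
ch\sum_n\ \sum_{j:\,y_n(j)\le1/2}\nu_n(j)\bigl(y_n^*(j)-\eps\bigr).
\]
By (\ref{st3}) the other levels satisfy $j\ge m_n-C$. Since $|m_{n+1}-m_n|\le h$,
it remains to show that the chain spends on average at most $CB\ell N$ steps in
the band $-C\le W_n-m_n\le B\ell+1$.

Suppose that it lies in the band at time $t'$. For $n\le t'$, let $n_+$ and $n_-$
count the arrivals and attempts in $[n,t')$. The upward jumps are independent
Bernoulli variables of parameter $h$ attached to the attempts. By the exponential
maximal inequality, with probability at least $1/2$ there are at least
$(1-a/2)hn_--C$ of them in $[n,t')$ for every $n$. Also
$m_{t'}-m_n\ge h(n_+-n_-)$. On this event, and as long as there has been no
downward jump, (A1) yields
\[
W_n-m_n\ \ge\ h(n_+-an_-/2)-C\ \ge\ ah(t'-n)/4-C .
\]
By (\ref{st3}), the next step is then a downward jump with probability at most
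$\min\{1/2,\,Che^{-ch(t'-n)}\}$. These bounds have sum at most $C$. So with
probability at least $c$ there is never a downward jump, and the chain has left
the band for good after $CB\ell N$ steps.

Group the visits to the band into rounds of $CB\ell N$ steps, each starting with a
visit. By the strong Markov property, the mean number of rounds is at most $1/c$.
\end{proof}

We now localize the process. Let
\[
w=\lceil A_1\ell N\rceil,\qquad \delta=\frac1{A_2\ell},\qquad
\eta_0=A_3\ell\sqrt h,\qquad \eta=\frac{8\eta_0}{\sqrt\delta}\,.
\]
The constants $B,A_1,A_2,A_3\ge1$ will be chosen in this order, and $N$ is taken
large last. Since $\ell\le N^{1/9}$, we may assume that
$2\eta_0\le\delta\le1/(4L)$. The constants $c$ and $C$ may depend on $B$ and $A_1$
once these are fixed. They do not depend on $A_2$ or $A_3$ until $A_3$ has been
chosen, in the proof of Lemma~\ref{tau}.

Let $\tau$ be the first $n\le T$ at which one of the following conditions fails
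for some $k$, and $\tau=\infty$ if there is none:
\begin{itemize}
\item[(C1)] $|\sigma_n(k)|\le\eta_0$;
\item[(C2)] $|z_n(k)|\le\eta\bigl(\sqrt{y_n(k)}+\eta\bigr)$;
\item[(C3)] $Y_n(k)=0$ if $y_n(k)\le\eps$;
\item[(C4)] $R_n(k)=0$ if $k>m_n+B\ell$.
\end{itemize}
By (\ref{st3}) we can take $B$ so large that $u_n(k)\le\eps$ for $k>m_n+B\ell$.
Since $R_0=u_0$ takes values in $h\ZZ$ and $\eps<h$, we then have $\tau\ge1$.
Using also $|z_n|\le y_n+Y_n$, for $n<\tau$ we get
\begin{equation}\label{good}
|z_n|\le2\eta_0\le\delta,\qquad Y_n\le2(y_n+\eta^2),\qquad
z_n^2\le3\eta^2(y_n+Y_n).
\end{equation}

The long queues are handled by an exponential potential, as in Peres, Talwar and
Wieder~\cite{PTW}.

\begin{lem}\label{long}
If $B$ is large enough, then for each $t$ the probability that $t\le\tau$ and (C4)
fails at time $t$ is at most $N\eps$.
\end{lem}

\begin{proof}
Fix $i$, and let $\Phi_n=\exp(\lambda(X_i(n)-m_n))$ with $\lambda=a/2$. By
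(\ref{st3}) and (\ref{good}) there is a constant $C_1\ge1$ such that $n<\tau$ and
$X_i(n)\ge m_n+C_1$ imply $R_n(X_i(n))\le1/(2L)$. In this case an arrival joins
queue $i$ with probability at most $hLR_n(X_i(n))^{L-1}\le h/2$, and an attempt
shortens it with probability $h$. So $\EE(\Phi_{n+1}\mid\FF_n)/\Phi_n$ is bounded
respectively by
\[
e^{-\lambda h}\bigl(1+\tfrac h2(e^\lambda-1)\bigr)\le e^{-\lambda h/4},\qquad
e^{\lambda h}\bigl(1-h(1-e^{-\lambda})\bigr)\le e^{\lambda ah/4}.
\]
By (A1) the product of these bounds over any block is at most $C$. If
$X_i(n)<m_n+C_1$ then $\Phi_{n+1}\le C$. Finally $\Phi_0\le CN^C$, by (\ref{st3})
and $u_0(X_i(0))\ge h$. Hence
$\EE(\Phi_t\One_{t\le\tau})\le C(\Phi_0+T)\le T^C$, with $C$ independent of $B$.
We conclude by the Markov inequality and a sum over $i$.
\end{proof}

For the short queues we use a second kernel $\JJ_n$, defined as $\KK_n$ but with
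$u_n$ replaced by $1$ and with $0$ absorbing. It also satisfies (\ref{jensen}) for
$j\ge1$. Let $e(y)=(1-y)^L-1+Ly$, which is increasing and at most $L^2y^2$. For an
arrival let $d_n=\Pi_n-1+LY_n$, so that $0\le d_n\le L^2Y_n^2$ by the Bonferroni
inequalities. For an arrival and $j\ge1$,
\begin{equation}\label{left}
\begin{aligned}
y_{n+1}(j)&=\JJ_ny_n(j)+h\bigl(e(y_n(j))-e(y_n(j-1))\bigr),\\
\EE\bigl(Y_{n+1}(j)\mid\FF_n\bigr)&=\JJ_nY_n(j)+h\bigl(d_n(j)-d_n(j-1)\bigr).
\end{aligned}
\end{equation}
For an attempt these hold without their last terms. In particular
\begin{equation}\label{super}
y_n/2\le\JJ_ny_n\le y_{n+1}\le y_n^* .
\end{equation}

Fix $t,k\ge1$ with $y_t(k)\le\delta$, and let $t_0=(t-w)^+$. Let
$V_t=k,V_{t-1},\dots,V_{t_0}$ be the backward chain for the kernels $\JJ_n$, and
let $\EE_V$ denote expectation over this chain only. We say that it {\em exits\/}
if $y_n(V_n)>\delta$ for some $n$. Let $\varrho$ be the largest such $n$, or $t_0$
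if there is none. For $t_0\le n<t$ and $j\ge1$ let
$\mu_n(j)=\PP(V_{n+1}=j,\ \varrho\le n)$. By (\ref{super}), $y_n\le2\delta$ on the
support of $\mu_n$. For any functions $f_n$ vanishing at $0$, a telescoping sum
gives
\begin{equation}\label{duh}
f_t(k)=\EE_Vf_\varrho(V_\varrho)+\sum_{n=t_0}^{t-1}\mu_n\cdot(f_{n+1}-\JJ_nf_n).
\end{equation}

\begin{lem}\label{chainV}
For $r=1/2$ and $r=1$ we have
\[
\EE_V\,y_\varrho(V_\varrho)\le y_t(k),\qquad \mu_n\cdot y_n^r\le2y_t(k)^r,\qquad
h\sum_n\mu_n\cdot y_n^*\le C\ell\,(y_t(k)+\eps).
\]
If $A_1$ is large enough and $0<t_0<\tau$, then
$\EE_V\bigl((y_{t_0}\vee Y_{t_0})(V_{t_0})\One_{\varrho=t_0}\bigr)\le\eps$.
\end{lem}

\begin{proof}
By (\ref{super}), $y_n(V_n)^r$ is a supermartingale as $n$ decreases and
$y_n\le2y_{n+1}$. This gives the first two bounds. For the third, apply
(\ref{duh}) and (\ref{jensen}) to $f_n=\chi(y_n)$, where
$\chi(y)=\int_0^y\log\frac{1+\eps}{x+\eps}\,dx$ is increasing and concave and
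$0\le\chi(y)\le C\ell y$, and use $hw\le C\ell$.

With $\chi(y)=\sqrt y$, (\ref{jensen}) and (\ref{super}) give
$\JJ_n\sqrt{y_n}\le(1-ch)\sqrt{y_{n+1}}$ on the support of $\mu_n$, with $c$
independent of $A_1$. So for $t_0>0$ and large $A_1$,
\[
\EE_V\Bigl(\sqrt{y_{t_0}(V_{t_0})}\,\One_{\varrho=t_0}\Bigr)\le(1-ch)^w\le\eps^2 .
\]
By (C3) we have $y_{t_0}\vee Y_{t_0}\le\sqrt{y_{t_0}/\eps}$, and the last bound
follows.
\end{proof}

The next two lemmas are informative even when $y_t(k)$ is much smaller than $1/N$.

\begin{lem}\label{mean}
If $A_2$ is large enough and $y_t(k)\le\delta$, then
\[
\EE\bigl(Y_t(k)\One_{t\le\tau}\mid\FF_{(t-w)^+}\bigr)\le4(y_t(k)+\eps).
\]
Consequently $\EE\bigl(Y_t(k)\One_{t<\tau}\bigr)\le4(y_t(k)+\eps)$ for all $t$
and $k$.
\end{lem}

\begin{proof}
We may assume $t,k\ge1$. For $n<\tau$ we have $Y_n\le3\delta$ on the support of
$\mu_n$. There, (\ref{left}) and $Y_n\le2\JJ_nY_n$ give
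$\EE(Y_{n+1}\mid\FF_n)\le\Lambda\,\JJ_nY_n$ with $\Lambda=1+6L^2h\delta$.
Hence the sum in (\ref{duh}) is nonpositive for
\[
f_n=\Lambda^{t_0-n}\,\EE\bigl(Y_n\One_{n\wedge(t-1)<\tau}\mid\FF_{t_0}\bigr).
\]
Note that $\varrho<t$. If the chain exits, then
$f_\varrho(V_\varrho)\le2y_\varrho(V_\varrho)$ by (\ref{good}). The same holds if
$\varrho=0$, since $Y_0=y_0$. The remaining case contributes at most $\eps$ by
Lemma~\ref{chainV}. Thus $f_t(k)\le2y_t(k)+\eps$, and $\Lambda^w\le2$ for large
$A_2$. Finally, if $y_t(k)>\delta$ and $t<\tau$ then $Y_t(k)\le2y_t(k)$ by
(\ref{good}).
\end{proof}

For a finite sum $M$ of martingale differences, let $\langle M\rangle$ be the sum
of their conditional variances. If the differences are bounded by $h$, Freedman's
inequality \cite{Fr} states that
$\PP(|M|\ge x,\ \langle M\rangle\le v)\le2\exp(-x^2/(2v+2hx))$. In particular
\begin{equation}\label{freed}
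\PP\bigl(|M|\ge C(\sqrt{v\ell}+h\ell),\ \langle M\rangle\le v\bigr)\le\eps .
\end{equation}

\begin{lem}\label{local}
Let $A_2$ be large enough. For all $t$ and $k$ there is a sum $\mathcal N_t(k)$ of
martingale differences, attached to the events $(t-w)^+\le n<t$, such that
\[
\EE\,\mathcal N_t(k)^2\le C\ell h\,(y_t(k)+\eps),\qquad
\EE\bigl(|z_t(k)-\mathcal N_t(k)|\One_{t<\tau}\bigr)\le C\eta_0\delta^{-1}y_t(k)+C\eps .
\]
If $y_t(k)\le\delta$, the probability that $t\le\tau$ and (C2) fails at $(t,k)$ is
at most $\eps$.
\end{lem}

\begin{proof}
If $t=0$, $k=0$ or $y_t(k)>\delta$, take $\mathcal N_t(k)=0$. Otherwise write
$y=y_t(k)$ and let
\[
\mathcal N_t(k)=\sum_{n=t_0}^{t-1}\One_{n<\tau}\ \mu_n\cdot
\bigl(R_{n+1}-\EE(R_{n+1}\mid\FF_n)\bigr).
\]
An event changes at most one coordinate of $R_n$, by $h\omega_n$, and it changes
coordinate $j$ with probability at most $LY_n^*(j)$. So the differences are bounded
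by $h$, and
$\langle\mathcal N_t(k)\rangle\le Lh^2\sum_n\One_{n<\tau}\,\mu_n\cdot Y_n^*$.
By Lemmas~\ref{chainV} and~\ref{mean} this has mean at most $C\ell h(y+\eps)$, and
by (\ref{good}) it is always at most $C\ell h(y+\eta^2)$. By (\ref{freed}), for
large $N$ and except with probability $\eps$,
\begin{equation}\label{half}
|\mathcal N_t(k)|\le C\ell\sqrt h\,(\sqrt y+\eta)\le\tfrac12\eta(\sqrt y+\eta).
\end{equation}

On $\{t\le\tau\}$ apply (\ref{duh}) to $f_n=z_n$. The chain exits with probability
at most $y/\delta$, so (\ref{good}), $z_0=0$ and Lemma~\ref{chainV} bound the first
term by $2\eta_0y/\delta+\eps$. For an arrival,
\[
|d_n-e(y_n)|=\bigl|Q_n+L(u_n^{L-1}-1)z_n\bigr|\le C(y_n+Y_n)(|z_n|+h).
\]
As $y_n$ and $Y_n$ are nondecreasing in the level, (\ref{left}) yields
\[
|z_t(k)-\mathcal N_t(k)|\le\frac{2\eta_0y}{\delta}+\eps
+Ch\sum_{n=t_0}^{t-1}\mu_n\cdot
\Bigl((y_n+Y_n)\min\bigl\{\eta_0,\ \eta(\sqrt{y_n}+\eta)\bigr\}\Bigr).
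\]
Use first the bound $\eta_0$ for the minimum. By Lemmas~\ref{chainV}
and~\ref{mean}, the last term has mean at most $C\eta_0\ell(y+\eps)$ on
$\{t\le\tau\}$. This proves the second estimate, since $\ell\le1/\delta$.

Use next the other bound, and $y_n+Y_n\le5\delta$. The last term is then at most
$C\delta\ell\,\eta(\sqrt y+\eta)$, and $C\delta\ell\le1/4$ for large $A_2$. Also
$2\eta_0y/\delta\le\eta\sqrt y/4$ and $\eps\le\eta^2/4$. Together with
(\ref{half}) this gives (C2).
\end{proof}

We return to the chain $W$ started from an arbitrary point $(t,k)$, and set
\[
M_t(k)=h\sum_{n<\tau}\nu_n\cdot\xi_n,\qquad
\mathcal O_t(k)=h\sum_{n<\tau}\bar\nu_n\cdot(y_n^*+Y_n^*).
\]

\begin{lem}\label{occN}
We have $\EE\,\mathcal O_t(k)\le C\ell$ and $\PP(\mathcal O_t(k)>C\ell)\le w\eps$.
\end{lem}

\begin{proof}
The first bound follows from Lemmas~\ref{occ} and~\ref{mean}. Where $y_n^*>\delta$
we have $Y_n^*\le2y_n^*$. So by Lemma~\ref{occ}, for the second bound we need only
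consider
\[
a_n=\One_{n<\tau}\ \bar\nu_n\cdot\bigl(Y_n^*\One_{y_n^*\le\delta}\bigr).
\]
This variable is $\FF_n$-measurable, and $0\le a_n\le2\delta\le2/\ell$. By
Lemma~\ref{mean}, its conditional mean given $\FF_{(n-w)^+}$ is at most
$b_n=4\bar\nu_n\cdot y_n^*+4\eps$. Let $\sum'$ run over the $n<t$ in one residue
class modulo $w$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
$\EE\exp(\frac\ell2\sum'a_n)\le\exp(\ell\sum'b_n)$. Thus
$\sum'a_n\le2\sum'b_n+40$ except with probability $e^{-20\ell}=\eps$. Adding the
$w$ classes yields $h\sum a_n\le2h\sum b_n+40hw\le C\ell$.
\end{proof}

\begin{lem}\label{tau}
If $A_3$ and then $N$ are large enough, $\PP(\tau\le T)\le T^{-10}$, and for all
$t\le T$ and $k\ge0$
\begin{equation}\label{linear}
\bigl\Vert Z_t(k)-\sqrt N\,M_t(k)\bigr\Vert_{L^2}\le C\ell^4\sqrt h .
\end{equation}
\end{lem}

\begin{proof}
Let $n<\tau$. Above the level $m_n+B\ell$ we have $\Pi_n=0$ and $|Q_n|\le C\eps$.
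At all levels, Lemma~\ref{dyn} and (\ref{good}) give
$|Q_n|\le C\eta^2(y_n^*+Y_n^*)$. The conditional variance of $\nu_n\cdot\xi_n$ is
at most $\nu_n\cdot(\Pi_n(1-\Pi_n))\le L\,\bar\nu_n\cdot Y_n^*$. Hence
$\langle M_t(k)\rangle\le Lh\,\mathcal O_t(k)$, and iterating (\ref{dec}) gives,
on $\{t\le\tau\}$,
\begin{equation}\label{rem}
|\sigma_t(k)-M_t(k)|=\Bigl|\,h\sum_n\nu_n\cdot Q_n\Bigr|
\le C\eta^2\mathcal O_t(k)+CT\eps .
\end{equation}
By Lemma~\ref{occN} and (\ref{freed}), except with probability $(w+1)\eps$ we have
$|\sigma_t(k)|\le C\ell\sqrt h+C\ell\eta^2$ on $\{t\le\tau\}$. Take $A_3\ge2C$.
Since $\ell\eta^2=O(\ell^4h)=o(\ell\sqrt h)$, this gives (C1) at $(t,k)$ for large
$N$.

Condition (C1) at time $t$ implies (C2) where $y_t(k)>\delta$, and
Lemma~\ref{local} covers the other levels. By Lemma~\ref{mean}, the probability
that $t\le\tau$ and (C3) fails at $(t,k)$ is at most $8N\eps$. Lemma~\ref{long}
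covers (C4).

By (A2) the initial lengths fill an interval of at most $N$ integers. At distance
more than $T$ from it, $R_t$ and $u_t$ are both $1$ or both $0$. It is thus enough
to check $CT$ levels at each time, and
$\PP(\tau\le T)\le CT^2(w+N)\eps\le T^{-10}$. Finally (\ref{linear}) follows from
(\ref{rem}), Lemma~\ref{occN}, and the bound $|\sigma_t(k)|+|M_t(k)|\le2hT$ on the
exceptional events.
\end{proof}

We still have to identify the brackets. At levels where $Ny_n$ is small, $Y_n$ is
not close to $y_n$ in relative terms, and we rely on averaging in time.

\begin{lem}\label{bracket}
For any $(t,k)$ and $(t',k')$,
\[
\EE\,\Bigl|\,N\bigl\langle M_t(k),M_{t'}(k')\bigr\rangle-\EE\bigl(G_t(k)G_{t'}(k')\bigr)\Bigr|
\le C\ell^3\sqrt h .
\]
\end{lem}

\begin{proof}
Primes refer to $(t',k')$. The event $\{\tau\le T\}$ contributes at most
$2hT^{-9}$. On its complement the difference equals
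$h\sum_n\sum_{j,j'}\nu_n(j)\nu'_n(j')(\Gamma^N_n-\Gamma_n)(j,j')$.
With $i=j\wedge j'$ and $i'=j\vee j'$,
\[
(\Gamma^N_n-\Gamma_n)(j,j')=(\Pi_n-\pi_n)(i')\,\bigl(1-\Pi_n(i)\bigr)
-\pi_n(i')\,(\Pi_n-\pi_n)(i).
\]
The image of $\nu_n\otimes\nu_n'$ under $(j,j')\mapsto i$ is at most
$\nu_n+\nu_n'$. The terms with $i>m_n+B\ell$ contribute at most $T\eps$, and we
discard them. Since $|\Pi_n-\pi_n|\le C\eta_0$, the first product contributes at
most $C\eta_0(\mathcal O+\mathcal O')$, of mean $O(\ell^2\sqrt h)$.

In the second product, $\Pi_n-\pi_n$ equals $Lu_n^{L-1}z_n+Q_n$ for an arrival and
$z_n^*$ for an attempt. The $Q_n$ contribute at most
$C\eta^2(\mathcal O+\mathcal O')$, of mean $O(\ell^4h)$. What is left has the form
$h\sum_nc_n\cdot z_n^*$, where the $c_n$ are {\em deterministic\/} and
$|c_n|\le L(\bar\nu_n+\bar\nu'_n)$.

By Lemmas~\ref{occ} and~\ref{local}, replacing $z_n$ by $\mathcal N_n$ costs at
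most $C\eta_0\delta^{-1}\ell\le C\ell^3\sqrt h$ in mean. Let
$\Xi_n=\sum_ic_n(i)\mathcal N_n(i^*)$. Then $\Xi_n$ and $\Xi_{n'}$ are orthogonal
for $|n-n'|\ge w$. The Cauchy--Schwarz inequality and the same two lemmas give
\[
\EE\Bigl(h\sum_n\Xi_n\Bigr)^2\le2wh^2\sum_n\EE\,\Xi_n^2
\le C\ell^2h\cdot h\sum_n|c_n|\cdot(y_n^*+\eps)\le C\ell^3h .
\]
This completes the proof.
\end{proof}

\noindent{\em End of the proof of Theorem~\ref{main}\/}.
The maximal bound in (a) follows from (C1) and Lemma~\ref{tau}. The bound on the
mean follows from (\ref{linear}), and the bound on the second moment from
(\ref{linear}), Lemma~\ref{bracket} and Theorem~\ref{var}.

For (b), by (\ref{linear}) we may replace $\sum\lambda_iZ_{n_i}(k_i)$ by
$\sqrt N\sum\lambda_iM_{n_i}(k_i)$. This is the terminal value of a martingale
$(\Lambda_n)_{n\le T}$ with increments bounded by $\sqrt h$. Let $v_n$ be its
predictable bracket, and $v\le C$ the variance of $\sum\lambda_iG_{n_i}(k_i)$.
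Lemma~\ref{bracket} gives $\EE|v_T-v|\le C\ell^3\sqrt h$.

We use Lindeberg's method. Let $\phi_r$ be the convolution of $\phi$ with the
centered Gaussian law of variance $(v-r)^+$. Let $\Delta_n=v_{n+1}-v_n\le h$ and
$\Delta_n'=v_{n+1}\wedge v-v_n\wedge v$. Taylor's formula yields
\begin{align*}
\EE\bigl(\phi_{v_{n+1}}(\Lambda_{n+1})\mid\FF_n\bigr)
&=\phi_{v_{n+1}}(\Lambda_n)+\tfrac12\Delta_n\phi''_{v_{n+1}}(\Lambda_n)+O(\sqrt h\,\Delta_n),\\
\phi_{v_n}(\Lambda_n)
&=\phi_{v_{n+1}}(\Lambda_n)+\tfrac12\Delta'_n\phi''_{v_{n+1}}(\Lambda_n)+O(\sqrt h\,\Delta_n).
\end{align*}
The nonnegative terms $\Delta_n-\Delta_n'$ add up to $(v_T-v)^+$, and
$|\phi_{v_T}-\phi|\le(v-v_T)^+/2$. Summing over $n$ gives
$|\EE\,\phi(\Lambda_T)-\phi_0(0)|\le\EE|v_T-v|+C\sqrt h\,\EE\,v_T$, which proves (b).

For (c), the first equality in (\ref{dec}) splits each coordinate of $Z$ into an
initial value, a drift and a martingale. By (a), the initial value and the drift
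rate $\sqrt N\omega_n(\Pi_n-\pi_n)$ are bounded in $L^2$. The martingale has jumps
at most $\sqrt h$, and its bracket grows by at most $h$ per event. Each coordinate
is therefore tight with continuous limit points, and so is the whole process for
the product topology. The same holds for $G$, by (\ref{ou}) and Theorem~\ref{var}.
Since $\ell^4/\sqrt N\to0$, (b) shows that the finite-dimensional characteristic
functions of the two processes differ by $o(1)$. Hence their limits coincide, and
they are Gaussian as limits of Gaussian processes.\hfill$\Box$

\section{The proof in heavy traffic}\label{Sheavy}

Write $\theta=\theta_N$. By the Skorokhod representation theorem, we may assume
that $H^N\to H$ and $D^N(\theta t)/(N\theta)\to t$ locally uniformly and almost
surely. We condition on $(A^N,D^N)$, and fix $t_1>0$ and
$T=\lceil2N\theta t_1\rceil$. The number of events up to time $\theta t$ is
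$2N\theta(t+o(1))$. So the sums $H(n)=h\sum_{i<n}\omega_i$ satisfy
$H(\lfloor2N\theta t\rfloor)\to H_t$ uniformly on $[0,t_1]$.

In particular (A1) holds with $a=1$ and with $b$ independent of $N$. The constants
below may depend on $b$ and $t_1$. By Theorem~\ref{main}(a), it is enough to prove
the assertions for $u_n$ and $m_n$. We have
\[
m_n-k_N=H(n)+I(n),\qquad I(n)=h\sum_{i<n}\One_{\omega_i=-1}\,y_i(1)\ge0 .
\]
The first lemma expresses the wasted attempts $I$ in terms of the levels near
$k_N$. A related weighted balance for the stochastic system is used in \cite{Kal}.

\begin{lem}\label{waste}
For $n\le T$ we have $y_n(k_N+k)\le CL^{3k/4}$. Let $E_n=e^{(L-1)H(n)}$ and
$\mathcal Q_n=(1-1/L)\sum_{k\ge1}L^{k_N-k}e(y_n(k))$. Then $\mathcal Q_n\le C$, and
uniformly in $n\le T$
\begin{equation}\label{bal}
\sum_{i<n}E_{i+1}\bigl(I(i+1)-I(i)\bigr)
=\frac h\theta\sum_{i<n}\One_{\omega_i=1}E_{i+1}\mathcal Q_i+o(1).
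\end{equation}
\end{lem}

\begin{proof}
For $\lambda>1$ let $\mathcal M_n=\sum_{k\ge1}\lambda^{k_N-k}y_n(k)$, and define
$\mathcal Q_n^\lambda$ as $\mathcal Q_n$ with $\lambda$ in place of $L$ in the
weights. By (\ref{left}),
\[
\mathcal M_{n+1}=
\begin{cases}
\bigl(1-h(\lambda-1)L/\lambda\bigr)\mathcal M_n+h\mathcal Q^\lambda_n & \text{if }\omega_n=1,\\
\bigl(1+h(\lambda-1)\bigr)\mathcal M_n-\lambda^{k_N}\bigl(I(n+1)-I(n)\bigr) & \text{if }\omega_n=-1.
\end{cases}
\]
Take first $\lambda=L^{3/4}$. Since $m_n\ge k_N-C$ and $e(y)\le L^2y^2$,
(\ref{st3}) gives $\mathcal Q_n^\lambda\le\epsilon\mathcal M_n+C_\epsilon$ for any
$\epsilon>0$. Thus
$\mathcal M_{n+1}\le(1-h(\lambda-1)-ch)\mathcal M_n+Ch$ for an arrival. As
$h|n_+-n_-|\le C$ for every block, the product of the multipliers over a block of
length $l$ is at most $Ce^{-chl}$. Since $\mathcal M_0\le C$, we get
$\mathcal M_n\le C$, which is the first claim.

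Take now $\lambda=L$. By the first claim $\mathcal M_n\le C\theta^{1/4}$, and the
terms of $\mathcal Q_n$ are dominated by $CL^{-|k-k_N|/2}$. Multiply the recursion
by $E_{n+1}/\theta$ and sum, using $E_{n+1}(1-\omega_nh(L-1))=E_n(1+O(h^2))$.
This gives (\ref{bal}) with an error $O(\theta^{-3/4}+h\theta^{1/4})=o(1)$.
\end{proof}

By (\ref{bal}), the functions $t\mapsto I(\lfloor2N\theta t\rfloor)$ are uniformly
Lipschitz up to an error $o(1)$. In particular $|m_n-k_N|\le C$.

\begin{lem}\label{shape}
Let $n_N\le T$ satisfy $n_N/N\to\infty$ and $m_{n_N}-k_N\to x$. Then
$u_{n_N}(k_N+k)\to U_{\varphi(x)}(k)$ uniformly in $k$, and
$\mathcal Q_{n_N}\to\varphi(x)$.
\end{lem}

\begin{proof}
Since $H$ is continuous and $\theta\to\infty$, a block of $O(N)$ events contains as
many arrivals as attempts, up to $o(N)$. By the Arzel\`a--Ascoli theorem, any
subsequence has a further subsequence along which
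$u_{n_N+\lfloor2Nt\rfloor}(k_N+k)$ converges, for $t\le0$ and $k\in\ZZ$, to a
$\kappa$-steep solution of
\[
\dot v_t(k)=\Theta_t(k-1)-\Theta_t(k),\qquad \Theta_t(k)=v_t(k)^L-v_t(k+1).
\]
Consider the generator
$\mathcal L_tf(k)=Lv_t(k)^{L-1}(f(k-1)-f(k))+f(k+1)-f(k)$. Then
$\dot\Theta=\mathcal L\Theta$, and $\dot v\ge\mathcal Lv$ by convexity. Steepness
gives $|\Theta(k)|\le C(v(k)-v(k+1))$. Hence $\chi=2v-v^2\in[0,1]$ satisfies
\[
(\dot\chi-\mathcal L\chi)(k)\ge\bigl(v(k)-v(k+1)\bigr)^2\ge c\,\Theta(k)^2 .
\]
Let $W$ start from $k$ and have generator $\mathcal L_{-s}$ at time $s\ge0$. Then
$\Theta_0(k)=\EE\,\Theta_{-s}(W_s)$ for all $s$, and
$c\int_0^\infty\EE\,\Theta_{-s}(W_s)^2\,ds\le1$. This forces $\Theta_0(k)=0$.

Thus $v_0(k+1)=v_0(k)^L$. The uniform tail bounds (\ref{st3}) imply that $v_0=U_r$
for some $r>0$, that the convergence is uniform in $k$, and that the means
converge. Hence $r=\varphi(x)$. With $y=1-U_r$ we have $e(y(k))=Ly(k)-y(k+1)$, and
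by dominated convergence
\[
\mathcal Q_{n_N}\to(L-1)\sum_{k\in\ZZ}\bigl(L^{-k}y(k)-L^{-k-1}y(k+1)\bigr)
=(L-1)\lim_{k\to-\infty}L^{-k}y(k)=r .
\]
These limits do not depend on the subsequence.
\end{proof}

\noindent{\em End of the proof of Theorem~\ref{heavy}\/}.
Take any subsequence along which $I(\lfloor2N\theta t\rfloor)$ converges uniformly
to a Lipschitz function $I_t$, and let $x=H+I$. By Lemma~\ref{shape},
$\mathcal Q_{\lfloor2N\theta t\rfloor}\to\varphi(x_t)$ and
$u_{\lfloor2N\theta t\rfloor}(k_N+\cdot)\to U_{\varphi(x_t)}$, uniformly on compact
subsets of $(0,t_1]$. There are $N\theta t+O(N)$ arrivals among the first
$\lfloor2N\theta t\rfloor$ events. So (\ref{bal}) yields in the limit
\[
\int_0^te^{(L-1)H_s}\,dI_s=\int_0^te^{(L-1)H_s}\varphi(x_s)\,ds,\qquad t\le t_1 .
\]
Hence $dI_s=\varphi(x_s)\,ds$, which is (\ref{soft}). As $\varphi$ is decreasing,
the squared difference of two solutions of (\ref{soft}) is nonincreasing. The
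solution is thus unique, and the whole sequence converges.\hfill$\Box$

\medskip
\noindent{\em Proof of Corollary~\ref{tandem}\/}.
On the time scale $N$, the external arrivals and the $d$ processes of attempts,
centered and divided by $N$, converge jointly to $B^0,\dots,B^d$. So the first
netput converges to $B^0_t-B^1_t-\gamma t$. The departures from network $j$ are its
attempts minus the wasted ones, and are independent of the attempts and draws of
network $j+1$. The number of wasted attempts divided by $N$ is
$x^{N,j}_t-H^{N,j}_t$. By Theorem~\ref{heavy} it converges to
$\int_0^t\varphi(x^j_s)\,ds$. This convergence is joint with that of the preceding
processes, because $x^j$ is a function of the limiting netput. The netput of
network $j+1$ therefore converges to
$B^j_t-B^{j+1}_t-\int_0^t\varphi(x^j_s)\,ds$, and we conclude by
induction.\hfill$\Box$

\end{document}
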